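# A Sharp Weight Decay Threshold for Total Variation Selection in Adversarially-Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training tends to produce sparse saliency maps. Lunk, Krasnopolsky, Garreau and Bungert explain this for two-layer ReLU networks. When the adversarial budget $\varepsilon$ and the weight decay $\lambda$ vanish at the same rate, trained networks approach a Bayes classifier that minimizes the total variation plus a multiple of the Barron norm. They leave open the regime $\lambda\ll\varepsilon$, in which the total variation alone should be minimized. We determine exactly when this happens. Take the clipped $\ell_1$-loss, $C^k$ densities in dimension $d\ge2$, and sufficiently many samples and neurons. Then the limits have least total variation for every admissible distribution if and only if $\lambda=O(\varepsilon^{1+(d+2)/(2k+2)})$. For $\ell_\infty$-attacks we construct one distribution whose limiting saliency map is almost one-sparse below this threshold and fully dense polynomially above it. The dense limit also occurs whenever the width is polynomially smaller than $\varepsilon^{-(d-1)/(k+1)}$.

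## 1 Introduction

Adversarial training (Madry et al., 2018) was designed to make classifiers robust. It also makes their input gradients sparser and easier to interpret (Tsipras et al., 2019; Chalasani et al., 2020).

Lunk et al. (2026) explain this through a selection principle. They train two-layer networks on $n$ samples with budget $\varepsilon_n\to0$ and weight decay $\lambda_n$, where $\lambda_n/\varepsilon_n\to\alpha\in(0,\infty)$. The limits minimize $\operatorname{TV}(f)+\alpha[f]_{\mathcal B}$ among Bayes classifiers, where $[f]_{\mathcal B}$ is the Barron semi-norm. For $\ell_\infty$-attacks, $\operatorname{TV}(f)$ is the average $\ell_1$-norm of the gradient. None of their scaling conditions involves the dimension.

The sparsity is attributed to the first term, so one would like to remove the second. Lunk et al. list the case $\alpha=0$ as open and expect it to need a dimension-dependent scaling.

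We show that $\lambda_n/\varepsilon_n\to0$ is not enough, and we find the rate that is necessary and sufficient. The obstruction is a *cage*: a random family of tiny boxes on which one label is slightly more likely. Enclosing each box separately costs almost no total variation but a very large Barron norm. A network that cannot afford this norm fills the whole region containing the boxes.

Our contributions are the following.

- **Theorem 1** gives the exact threshold $\lambda_n=O(\varepsilon_n^{1+(d+2)/(2k+2)})$, with no logarithmic gap. In the sampling regime of Lunk et al., it confirms their expectation and identifies the exponent.
- **Theorem 2** shows that crossing the threshold, or using too few neurons, can turn an almost one-sparse limiting saliency map into a fully dense one.
- **Theorem 3** treats $\alpha=0$ for general clipped losses and continuous densities. It does not require a Bayes classifier in the Barron space.

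## 2 Setting

Let $\Omega=(-1,1)^d$ with $d\ge2$. The samples $(X_i,Y_i)$ are i.i.d. from a distribution $\mu$ on $\Omega\times\{0,1\}$, and $\mu_y$ is the density of $\mu(\cdot\times\{y\})$. We put $\rho=\mu_0+\mu_1$ and $g=\mu_1-\mu_0$. Attacks are measured in an arbitrary norm $\|\cdot\|$, with open balls $B_\varepsilon(x)$ and dual norm $\|\cdot\|_\star$. The Euclidean norm is $|\cdot|$, and $\bar f=\min\{\max\{f,0\},1\}$.

**Two-Layer Neural Networks.** With $\sigma(t)=\max\{t,0\}$, a parameter $\theta\in\Theta_m$ defines
$$f_\theta(x)=b_0+\sum_{i=1}^m a_i\sigma(w_i\cdot x+b_i),\qquad R_{WD}(\theta)=\frac12\sum_{i=1}^m(a_i^2+|w_i|^2).$$

**Barron space.** The semi-norm $[f]_{\mathcal B}$ is the infimum of the total mass of signed measures $\tau$ on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$ such that $f(x)-\int\sigma(\omega\cdot x+b)\,d\tau$ is constant on $\Omega$. This agrees with the definition of Lunk et al. We write $f\in\mathcal B$ if it is finite. Such an $f$ is $[f]_{\mathcal B}$-Lipschitz, and $[f_\theta]_{\mathcal B}\le R_{WD}(\theta)$.

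**Risk.** A loss $\ell(t,y)\ge0$ is *clipped* if it is Lipschitz in $t$ and, for some $T>0$, constant in $t$ on each of $(-\infty,-T]$ and $[T,\infty)$. A *Bayes classifier* minimizes $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$ over measurable functions. The minimum is $\mathcal R^\star$.

Our main example is the *clipped $\ell_1$-loss* $\min\{|t-y|,2\}$. It satisfies
$$\mathcal R(f)-\mathcal R^\star\ge\mathcal R(\bar f)-\mathcal R^\star=\int_\Omega g_+(1-\bar f)+g_-\bar f\,dx,\tag{1}$$
with strict inequality unless $f=\bar f$ a.e. Its Bayes classifiers are therefore the $[0,1]$-valued functions equal to $1$ on $\{g>0\}$ and to $0$ on $\{g<0\}$, up to null sets.

**Total Variation Regularization.** For continuous $f$ let
$$\Delta_0^\varepsilon f(x)=\sup_{B_\varepsilon(x)\cap\Omega}f-f(x),\qquad \Delta_1^\varepsilon f(x)=f(x)-\inf_{B_\varepsilon(x)\cap\Omega}f .$$
For $f\in BV(\Omega)$ write $Df=\nu_f|Df|$. The nonlocal and local total variations are
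$$\operatorname{TV}_\varepsilon(f)=\frac1\varepsilon\sum_{y\in\{0,1\}}\int_\Omega\mu_y\,\Delta^\varepsilon_yf\,dx,\qquad \operatorname{TV}(f)=\int_\Omega\rho\,\|\nu_f\|_\star\,d|Df| .$$

**Key optimization problem.** We use the objective of Lunk et al.,
$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\Big(\ell(f_\theta(X_i),Y_i)+\Delta^{\varepsilon_n}_{Y_i}f_\theta(X_i)\Big)+\lambda_nR_{WD}(\theta),\qquad\theta\in\Theta_{m_n}.\tag{2}$$
Throughout, $\theta_n$ is any sequence with $\mathcal L_n(\theta_n)\le\inf\mathcal L_n+o(\varepsilon_n)$. We set $f_n=f_{\theta_n}$ and $\alpha_n=\lambda_n/\varepsilon_n$.

## 3 Main results

The following two assumptions hold throughout.

**Assumption 1.** The densities $\mu_0,\mu_1$ are continuous on $\overline\Omega$, and $\rho>0$ on $\overline\Omega$.

**Assumption 2.** As $n\to\infty$,
$$\varepsilon_n\to0,\qquad\alpha_n\to0,\qquad\frac1{\lambda_n}\sqrt{\frac{\log n}{n}}\to0,\qquad\frac1{\varepsilon_n\sqrt{m_n}}\to0.$$

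If $\alpha_n\to0$ is replaced by $\alpha_n\to\alpha\in(0,\infty)$, Assumption 2 becomes equivalent to the scaling hypothesis of Lunk et al.

We say that *total variation selection holds for $\mu$* if, almost surely, $(f_n)$ is relatively compact in $L^1(\Omega)$ and every limit point minimizes $\operatorname{TV}$ among the Bayes classifiers in $BV(\Omega)$.

For an integer $k\ge0$, let $\mathcal P_k$ consist of the distributions with $\mu_0,\mu_1\in C^k(\overline\Omega)$ that have a Bayes classifier in $\mathcal B$ for the clipped $\ell_1$-loss. These satisfy all hypotheses that Lunk et al. place on the data. Put
$$\gamma=1+\frac{d+2}{2k+2}.$$

**Theorem 1.** *Let $\ell$ be the clipped $\ell_1$-loss and let $m_n\ge\varepsilon_n^{-2d\gamma/(d+3)}$ for large $n$. Total variation selection holds for every $\mu\in\mathcal P_k$ if and only if*
$$\lambda_n=O(\varepsilon_n^{\gamma}).\tag{3}$$
*The necessity of (3) does not require the additional condition on $m_n$.*

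**Remark 3.1.** Condition (3) is compatible with Assumption 2 exactly when
$$\varepsilon_n\gg(\log n/n)^{(k+1)/(d+2k+4)}.$$
For continuous densities the exponent is $1/(d+4)$, compared with $1/2$ for $\alpha>0$. Lunk et al. give the example $\varepsilon_n=n^{-1/3}$, $m_n=n$. For this example, every $\lambda_n$ allowed by Assumption 2 fails on some $\mu\in\mathcal P_{d+1}$. In the other direction, if $\mu\in\mathcal P_k$ for all $k$, then $\lambda_n=O(\varepsilon_n^{1+s})$ suffices for any $s>0$, with no additional condition on the width.

**Connection to Sparse Saliency Maps.** For non-constant $f\in BV(\Omega)$ define
$$S(f)=\frac{\int\rho\,\|\nu_f\|_\infty\,d|Df|}{\int\rho\,\|\nu_f\|_1\,d|Df|}\in[1/d,1].$$
This is the share of the saliency carried by the largest coordinate at each point. It equals $1$ for one-sparse gradients, and $1/d$ when all coordinates have equal magnitude. For the cross-polytope $U=\{\|x\|_1<1/2\}$ we have $S(\chi_U)=1/d$.

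**Theorem 2.** *Consider $\ell_\infty$-attacks and the clipped $\ell_1$-loss. For every $k\ge0$ and $\eta>0$ there is a $\mu\in\mathcal P_k$, independent of $(\varepsilon_n,\lambda_n,m_n)$, with the following properties.*

*(a) Every Bayes classifier $f$ of least total variation has $S(f)\ge1-\eta$.*

*(b) Suppose that, for some $s>0$, one of the bounds*
$$\lambda_n\ge\varepsilon_n^{\gamma-s}\qquad\text{or}\qquad m_n\le\varepsilon_n^{\,s-(d-1)/(k+1)}$$
*holds for all large $n$. Then $f_n\to\chi_U$ in $L^1(\Omega)$ almost surely.*

In (b) the whole sequence converges to the dense classifier. The second alternative shows that, for $d>2k+3$, the width condition $m_n\gg\varepsilon_n^{-2}$ of Lunk et al. is insufficient for every admissible weight decay.

**Theorem 3.** *Let $\ell$ be any clipped loss. Suppose that some Bayes classifier lies in $BV(\Omega)$ and that the constants $\pm T$ are not Bayes classifiers. If $\lambda_n=o(\varepsilon_n^{(d+4)/2})$ and $m_n\ge\varepsilon_n^{-(d+1)}$, then total variation selection holds for $\mu$.*

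By Theorem 1 with $k=0$, the exponent $(d+4)/2$ cannot be lowered.

**Limitations and Extensions.**

*Original Adversarial Training.* Theorems 1 and 2 remain true for the clipped outputs $\bar f_n$ if the summand in (2) is replaced by $\sup_{x\in B_{\varepsilon_n}(X_i)\cap\Omega}\ell(f_\theta(x),Y_i)$, as in Madry et al. (2018). See Appendix B.

*Width.* We do not determine the sharp width exponent. For $k=0$, our results place it between $d-1$ and $d(d+4)/(d+3)<d+1$.

*Very Small Weight Decay.* We keep the condition $\lambda_n\gg\sqrt{\log n/n}$ and claim nothing below it. Remark 3.1 refers to this regime only.

*Regular Geometry.* If smooth Bayes classifiers come arbitrarily close to the least total variation, Propositions 5.1 and 5.2 give selection under Assumption 2 alone. Any counterexample must therefore have an energy gap between smooth and $BV$ Bayes classifiers.

## 4 Related Work

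**Vanishing Adversarial Budgets.** Bungert et al. (2023) identified adversarial training with nonlocal total variation regularization. Bungert and Stinson (2024) proved Gamma-convergence of the nonlocal perimeter and studied selection for the non-parametric population problem. Morris et al. (2026) bound the distance from empirical minimizers to a unique, non-degenerate Bayes classifier. The closest work is Lunk et al. (2026), which builds on Park et al. (2023). We use their objective and their scheme of compactness, lower semicontinuity and recovery sequences. We know of no earlier result for $\alpha=0$.

**Energy Gaps.** Dense open sets of small perimeter are classical, and the relaxation of obstacle problems in $BV$ was studied by Carriero et al. (1988). Our contribution is the exact Barron norm needed to overcome the resulting gap. Rezaei and Wojtowytsch (2026) study a different gap, between Barron and Lipschitz functions.

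**Approximation in Barron Space.** We rely on the uniform approximation theorem of Siegel (2023), the entropy bound of Siegel and Xu (2024), and the Sobolev embedding of Mao et al. (2024). E and Wojtowytsch (2021) obtained lower bounds from random measures that a Barron ball cannot distinguish from their mean. We use this idea on hyperplanes and control the remaining direction by the total variation.

## 5 Sketch of Proof

The exponent has a simple heuristic explanation. A set of bounded perimeter can consist of $r^{1-d}$ boxes of size $r$. With $C^k$ densities, the label bias on these boxes can be of order $r^k$, so ignoring them costs risk $r^{k+1}$. They therefore matter when $r\gg\varepsilon^{1/(k+1)}$.

Now place the boxes at random in a few hyperplanes. On a hyperplane, the Barron ball of radius $Q$ has entropy of order $Q^p$, where
$$p=\frac{2(d-1)}{d+2}.$$
Resolving the boxes needs $Q^p\gtrsim r^{1-d}$, that is, $Q\gtrsim r^{-(d+2)/2}$. Training can afford only $Q\lesssim1/\alpha_n$.

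The following four propositions, proved in the appendices, make this rigorous. Define
$$E_n(f)=\frac{\mathcal R(f)-\mathcal R^\star}{\varepsilon_n}+\operatorname{TV}_{\varepsilon_n}(f).$$

**Proposition 5.1 (Comparison).** *Let $\ell$ be clipped. Almost surely, every sequence $(u_n)\subset\mathcal B$ with*
$$[u_n]_{\mathcal B}\big(\alpha_n+\varepsilon_n^{-1}m_n^{-(d+3)/(2d)}\big)\to0\tag{4}$$
*satisfies* $\limsup_n\big(E_n(f_n)+\tfrac12\alpha_nR_{WD}(\theta_n)\big)\le\limsup_nE_n(u_n)$.

**Proposition 5.2 (Compactness).** *Let $\ell$ be clipped, and suppose that $\pm T$ are not Bayes classifiers. If $u_n\in C(\overline\Omega)$ and $\limsup E_n(u_n)<\infty$, then $(u_n)$ is relatively compact in $L^1(\Omega)$. Every limit point $u$ is a Bayes classifier in $BV(\Omega)$ with $\operatorname{TV}(u)\le\limsup E_n(u_n)$.*

**Proposition 5.3 (Recovery).** *Let $\ell$ be clipped, let $f\in BV(\Omega)$ be a Bayes classifier, and let $\eta>0$. There are $u_n\in\mathcal B$ with*
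$$\limsup E_n(u_n)\le\operatorname{TV}(f)+\eta,\qquad[u_n]_{\mathcal B}=O(\varepsilon_n^{-(d+2)/2}).$$
*For the clipped $\ell_1$-loss and $\mu\in\mathcal P_k$, one can take $0\le u_n\le1$ and $[u_n]_{\mathcal B}=o(\varepsilon_n^{1-\gamma})$.*

Fix $q\in C_c^\infty(\Omega)$ with $0\le q\le1$ and $\{q>0\}=U$. Let $\operatorname{Per}$ denote the Euclidean perimeter.

**Proposition 5.4 (Cages).** *There are $c_0,C>0$, depending only on $d,k,q$, with the following property. Let $j\ge3$ be an integer and $0<r\le2^{-j}$, and suppose that*
$$Q:=c_0\,j^{-30}r^{-(d+2)/2}\ge1 .$$
*Then there are a finite union of boxes $A\subset(-\frac34,\frac34)^d$ and a smooth $\psi\ge0$ with*
$$\{\psi>0\}\subset A\cap U,\qquad\operatorname{Per}(A)\le Cj^{-2},\qquad\|\psi\|_{C^k}\le Cj^2r^{-k-1}.$$
*Moreover, let $f$ satisfy $[f]_{\mathcal B}\le Q$, or be a network of width $m$ with $m\log(2m)\le Q^p$. Then, for every $\mu$ and all $\varepsilon\le\varepsilon_0(\mu)$,*
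$$\int(1-\bar f)\,q\le\int(1-\bar f)\,\psi+C_\mu\Big(\frac1j+\frac\varepsilon r\Big)\big(1+\operatorname{TV}_\varepsilon(\bar f)\big).\tag{5}$$

We now deduce the theorems.

**Proof of Theorem 3 and of sufficiency in Theorem 1.** Fix a Bayes classifier $f\in BV(\Omega)$ and $\eta>0$, and take $u_n$ from Proposition 5.3. In Theorem 1, the bracket in (4) is $O(\varepsilon_n^{\gamma-1})$. In Theorem 3 it is $o(\varepsilon_n^{(d+2)/2})$, because $(d+1)(d+3)/(2d)-1>(d+2)/2$. So (4) holds in both cases.

By Propositions 5.1 and 5.2, $(f_n)$ is relatively compact, and its limit points are Bayes classifiers of total variation at most $\operatorname{TV}(f)+\eta$. The exceptional null set does not depend on $f$ or $\eta$. ∎

**The counterexample.** Let $K=(-a,a)^d$ with $0<a<1/(2d)$, so that $K\subset U$. Choose $g_0\in C^\infty(\overline\Omega)$ with
$$\{g_0>0\}=K,\qquad\{g_0<0\}=\overline\Omega\setminus[-\tfrac34,\tfrac34]^d.$$
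Given scales $r_j$, $j\ge j_0\ge3$, to which Proposition 5.4 applies, let $Q_j,A_j,\psi_j$ be as provided there. Set
$$h_j=j^{-4}r_j^{k+1},\qquad g=c_1\Big(g_0+\sum_{j\ge j_0}h_j\psi_j\Big).$$
The series converges in $C^k$. Let $\rho$ be the probability density proportional to $1+|x|^2$. Choose $c_1>0$ so small that $|g|<\rho$, and put $\mu_1=(\rho+g)/2$ and $\mu_0=(\rho-g)/2$.

The indicator of $K\cup\bigcup_jA_j$ is a Bayes classifier. By subadditivity of the perimeter,
$$\inf\{\operatorname{TV}(f):f\text{ is a Bayes classifier}\}\le\operatorname{TV}(\chi_K)+C/j_0 .\tag{6}$$

Since $\{g>0\}\subset U$, fine mollifications of $\chi_{(1+t)U}$ with small $t>0$ are smooth Bayes classifiers. Hence $\mu\in\mathcal P_k$. Their total variations come arbitrarily close to $\operatorname{TV}(\chi_U)$. For each such function $u$, Taylor's formula gives $E_n(u)\to\operatorname{TV}(u)$, and the constant sequence $u_n=u$ satisfies (4) by Assumption 2. Thus, almost surely,
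$$\limsup_n\big(E_n(f_n)+\tfrac12\alpha_nR_{WD}(\theta_n)\big)\le\operatorname{TV}(\chi_U).\tag{7}$$
In particular, Proposition 5.2 applies to $(f_n)$.

Suppose now that, along some subsequence, there are indices $j=j(n)\to\infty$ such that
$$\varepsilon_n\le h_j/j,\qquad\text{and}\qquad\alpha_nQ_j\to\infty\ \text{ or }\ m_n\log(2m_n)\le Q_j^p.\tag{8}$$
By (7) we have $[f_n]_{\mathcal B}=O(1/\alpha_n)$, so (5) applies to $f_n$ for large $n$ in either case. Since $g_+\ge c_1h_j\psi_j$, (1) and (7) give
$$\int(1-\bar f_n)\psi_j\le\frac{\mathcal R(f_n)-\mathcal R^\star}{c_1h_j}=O(1/j).$$
Also $\varepsilon_n/r_j\le1/j$ and $\operatorname{TV}_{\varepsilon_n}(\bar f_n)\le\operatorname{TV}_{\varepsilon_n}(f_n)=O(1)$. Therefore $\int(1-\bar f_n)q\to0$, and
$$\text{every limit point along this subsequence equals }1\text{ a.e. on }U.\tag{9}$$

**Proof of necessity in Theorem 1.** Suppose that $\lambda_n\varepsilon_n^{-\gamma}$ is unbounded. For indices $n_j$ still to be chosen, put $r_j=j^5\varepsilon_{n_j}^{1/(k+1)}$. Then
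$$h_j\ge j\,\varepsilon_{n_j},\qquad\alpha_{n_j}Q_j=c_0\,j^{-30-5(d+2)/2}\,\lambda_{n_j}\varepsilon_{n_j}^{-\gamma}.$$
We can thus choose increasing $n_j$ with $r_j\le2^{-j}$, $\alpha_{n_j}\le1$ and $\alpha_{n_j}Q_j\ge j$. Then $Q_j\ge1$, and (8) holds along $(n_j)$.

Let $f$ be a limit point of $(f_{n_j})$. It equals $1$ on $U$ by (9), and it vanishes near $\partial\Omega$ because it is a Bayes classifier. Poincaré's inequality gives $\operatorname{TV}(f)\ge c>0$, with $c$ independent of $a$ and $j_0$. Since $\operatorname{TV}(\chi_K)=O(a^{d-1})$, the right side of (6) is less than $c$ for small $a$ and large $j_0$. So selection fails almost surely. ∎

**Proof of Theorem 2.** Take $r_j=2^{-j}$, fix $a$, and let $j_0$ be large enough that $Q_j\ge1$ for all $j\ge j_0$. For $\ell_\infty$-attacks,
$$\operatorname{TV}(f)=\sum_{i=1}^d\int\rho\,d|D_if|.$$
The $i$-th term is the integral of the $\rho$-weighted variations of $f$ along lines parallel to $e_i$ (Ambrosio et al., 2000, Section 3.11). On each such line, $\rho$ is strictly increasing in $|x_i|$.

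(a) The sets $Z_i=\{x\in\Omega:|x_i|\ge a,\ |x_l|<a\text{ for }l\ne i\}$ are disjoint. On almost every line parallel to $e_i$ through $K$, a Bayes classifier falls from $1$ to $0$ on both sides of $K$. Each fall lies in $Z_i$ and costs at least the value of $\rho$ at $|x_i|=a$. Hence
$$\int\rho\,\|\nu_f\|_\infty\,d|Df|\ge\sum_i\int_{Z_i}\rho\,d|D_if|\ge\operatorname{TV}(\chi_K).$$
Together with (6), this proves (a) for large $j_0$.

(b) Let $j(n)$ be the largest $j$ with $j^{-5}2^{-j(k+1)}\ge\varepsilon_n$. Then $r_{j(n)}=\varepsilon_n^{1/(k+1)+o(1)}$, so
$$Q_{j(n)}=\varepsilon_n^{1-\gamma+o(1)},\qquad Q_{j(n)}^p=\varepsilon_n^{-(d-1)/(k+1)+o(1)}.$$
Either hypothesis gives (8) for all large $n$. By (7) and (9), every limit point $f$ equals $1$ on $U$, vanishes near $\partial\Omega$, and has $\operatorname{TV}(f)\le\operatorname{TV}(\chi_U)$.

On almost every axis-parallel line meeting $U$, the weighted variation of $f$ is at least that of $\chi_U$. Equality forces all variation to sit at the two points of $\partial U$, so that $f=\chi_U$ on the line. On a line missing $U$, the variation is zero only if $f=0$ there. Hence $f=\chi_U$, and relative compactness gives convergence. ∎

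## 6 Conclusion

The Barron term can be removed from the selection principle of Lunk et al., but the dimension-free scaling is then lost. The exact requirement is (3), and the width must also grow at a dimension-dependent rate. Otherwise the limiting saliency map can be fully dense, even though every Bayes classifier of least total variation is almost one-sparse. The sharp width exponent remains open.

## Supplementary material

Constants $c,C>0$ may change from line to line. They never depend on $n,m,\varepsilon,\delta,j,r$ or $Q$.

## A The Homogeneous Barron Space

We use four known results. Let $\Omega'=(-1,1)^{d-1}$, fix $C_0>0$, and let $N(t)$ denote a covering number at radius $t\in(0,1]$.

**(A1)** (Siegel, 2023, Theorem 3.) For $f\in\mathcal B$ and $m\ge1$ there is a $\theta\in\Theta_m$ with
$$R_{WD}(\theta)\le C[f]_{\mathcal B},\qquad\|f-f_\theta\|_{L^\infty(\Omega)}\le C[f]_{\mathcal B}\,m^{-(d+3)/(2d)}.$$
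Consider the class $\{[f]_{\mathcal B}\le1,\ |f(0)|\le C_0\}$. Taking $m\asymp t^{-2d/(d+3)}$ and rounding the normalized parameters to precision $ct/m$ shows that it has $\log N(t)\le Ct^{-2d/(d+3)}\log(2/t)$ in $L^\infty(\Omega)$.

**(A2)** (Mao et al., 2024, Theorem 1.) We have $[f]_{\mathcal B}\le C\|f\|_{H^{(d+3)/2}(\mathbb R^d)}$.

**(A3)** (Siegel and Xu, 2024.) The functions $h$ on $\Omega'$ with Barron semi-norm at most $1$ and $|h(0)|\le C_0$ have $\log N(t)\le Ct^{-p}$ in $L^2(\Omega')$. For $d=2$ these are differences of convex Lipschitz functions on an interval, and the bound is classical (Bronshtein, 1976).

**(A4)** Networks of width $m$ on $\Omega'$, with arbitrary weights, have pseudo-dimension at most $Cm\log(2m)$ (Bartlett et al., 2019). By Haussler (1995), their clipped versions $\bar h$ therefore have $\log N(t)\le Cm\log(2m)\log(2/t)$ in $L^1(\Omega')$.

## B Generalization Bounds

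Let $L_f(x,y)=\ell(f(x),y)+\Delta_y^{\varepsilon_n}f(x)$. Its mean is $J_n(f)=\mathcal R^\star+\varepsilon_nE_n(f)$, and we write $\widehat J_n(f)$ for its empirical mean. Note that $\|L_f-L_{f'}\|_\infty\le C\|f-f'\|_\infty$.

**Lemma B.1.** *Almost surely, for all large $n$ and all $f$ with $[f]_{\mathcal B}\le n$,*
$$|\widehat J_n(f)-J_n(f)|\le C(1+[f]_{\mathcal B})\sqrt{\log n/n}.$$

*Proof.* Fix $Q\in\{1,\dots,n\}$ and let $[f]_{\mathcal B}\le Q$. If $|f(0)|>(T+\sqrt d)Q$, shift $f$ towards zero by a constant until equality holds. This leaves $L_f$ unchanged, because $|f|\ge T$ throughout the shift. So we may assume that $f/Q$ lies in the class from (A1), with $C_0=T+\sqrt d$.

Since $2d/(d+3)<2$, Dudley's entropy integral converges and gives $\mathbb E\sup_f|\widehat J_n(f)-J_n(f)|\le CQ/\sqrt n$. As $|L_f|\le CQ$, McDiarmid's inequality bounds the supremum by $CQ\sqrt{\log n/n}$ outside an event of probability $n^{-3}$. A union bound over $Q$ and the Borel–Cantelli lemma finish the proof. ∎

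**Proof of Proposition 5.1.** By (A1) and (4), there are $\theta_n'\in\Theta_{m_n}$ with $\lambda_nR_{WD}(\theta'_n)=o(\varepsilon_n)$ and $\|f_{\theta_n'}-u_n\|_\infty=o(\varepsilon_n)$. Comparison with the zero network gives $R_{WD}(\theta_n)\le C/\lambda_n$. So Lemma B.1 applies to both networks for large $n$, and by Assumption 2 its error is at most $\frac12\lambda_n(1+R_{WD})$. Since $\lambda_n=o(\varepsilon_n)$,
$$J_n(f_n)+\tfrac12\lambda_nR_{WD}(\theta_n)\le\mathcal L_n(\theta_n)+o(\varepsilon_n)\le\mathcal L_n(\theta'_n)+o(\varepsilon_n)\le J_n(u_n)+o(\varepsilon_n).$$
Subtract $\mathcal R^\star$ and divide by $\varepsilon_n$. ∎

**Original adversarial training.** For the clipped $\ell_1$-loss, replace $L_f$ by $\sup_{B_{\varepsilon_n}(x)\cap\Omega}\ell(f(\cdot),y)$, with mean $J_n^{AT}(f)$. Both proofs above apply unchanged to $J_n^{AT}$. Moreover,
$$J_n^{AT}(f)\ge J_n^{AT}(\bar f)=J_n(\bar f).$$
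Hence Proposition 5.1 holds with $E_n(\bar f_n)$ in place of $E_n(f_n)$ whenever $0\le u_n\le1$. The proofs of Theorems 1 and 2 use only such competitors, and (1) and (5) are already stated for $\bar f$. Both theorems follow for $\bar f_n$.

## C Results for the Nonlocal Total Variation

We extend functions on $\Omega$ to $\mathbb R^d$ by repeated even reflection. The extension is $f\circ\pi$, where the folding map $\pi:\mathbb R^d\to\overline\Omega$ is $1$-Lipschitz, piecewise isometric, and at most $2^d$-to-one on any translate of $\Omega$. For $f\in BV(\Omega)$, the extension is locally $BV$ and satisfies $|Df|(\partial\Omega)=0$. Let $\varphi_\delta$ be a standard mollifier of radius $\delta$, and let $\Omega_2=(-2,2)^d$.

**Lemma C.1.** *For $f\in C(\overline\Omega)$ and $\varepsilon\le\varepsilon_0(\mu)$, the function $v=f*\varphi_{c\varepsilon}$ satisfies*
$$\|f-v\|_{L^1(\Omega)}\le C\varepsilon\operatorname{TV}_\varepsilon(f),\qquad\|\nabla v\|_{L^1(\Omega)}\le C\operatorname{TV}_\varepsilon(f).$$

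*Proof.* Put $H=\mu_0\Delta_0^\varepsilon f+\mu_1\Delta_1^\varepsilon f$. Let $x,\tilde x\in\Omega$ with $\|x-\tilde x\|<\varepsilon$. By uniform continuity, for small $\varepsilon$ one of the densities $\mu_y$ is at least $\frac14\min\rho$ at both points. Hence
$$|f(x)-f(\tilde x)|\le\Delta^\varepsilon_yf(x)+\Delta^\varepsilon_yf(\tilde x)\le C(H(x)+H(\tilde x)).$$
Take $\tilde x=\pi(x+h)$ with $|h|\le c\varepsilon$ and integrate. This gives $\|f(\cdot+h)-f\|_{L^1(\Omega)}\le C\varepsilon\operatorname{TV}_\varepsilon(f)$. Both claims follow, since $\int\varphi_{c\varepsilon}=1$, $\int\nabla\varphi_{c\varepsilon}=0$ and $\|\nabla\varphi_{c\varepsilon}\|_{L^1}\le C/\varepsilon$. ∎

The next lemma is the liminf inequality of Lunk et al. We include a short proof.

**Lemma C.2.** *If $u_n\in C(\overline\Omega)$ converge in $L^1$ to $u\in BV(\Omega)$, then $\operatorname{TV}(u)\le\liminf\operatorname{TV}_{\varepsilon_n}(u_n)$.*

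*Proof.* Take $z\in C_c^\infty(\Omega;\mathbb R^d)$ with $\|z\|<1$, and smooth functions $0\le\tilde\mu_y\le\mu_y$. For large $n$, the maps $x\mapsto x\pm\varepsilon_nz(x)$ are diffeomorphisms of $\Omega$, and
$$\operatorname{TV}_{\varepsilon_n}(u_n)\ge\int\tilde\mu_0\frac{u_n(x+\varepsilon_nz)-u_n(x)}{\varepsilon_n}+\tilde\mu_1\frac{u_n(x)-u_n(x-\varepsilon_nz)}{\varepsilon_n}\,dx.$$
By a change of variables, the right side equals
$$-\int u_n\operatorname{div}\big((\tilde\mu_0+\tilde\mu_1)z\big)\,dx+O(\varepsilon_n)\|u_n\|_{L^1}.$$
It converges to $\int(\tilde\mu_0+\tilde\mu_1)\,z\cdot dDu$. Let $\tilde\mu_y\to\mu_y$ uniformly and take the supremum over $z$. ∎

**Lemma C.3.** *Let $f\in BV(\Omega)$ be bounded, and let $v_\delta=f*\varphi_\delta$ with $\delta\le1$.*

*(i) We have $\|v_\delta-f\|_{L^1(\Omega)}\le C\delta$. For every smooth $\Phi:\mathbb R\to\mathbb R$, we have $[\Phi\circ v_\delta]_{\mathcal B}\le C_\Phi\,\delta^{-(d+2)/2}$.*

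*(ii) If $\varepsilon,\delta\to0$ with $\varepsilon/\delta$ bounded, then $\limsup\operatorname{TV}_\varepsilon(v_\delta)\le\operatorname{TV}(f)$.*

*Proof.* (i) The first bound is standard. For every integer $i\ge1$,
$$\|\nabla^iv_\delta\|_{L^\infty}\le C\delta^{-i},\qquad\|\nabla^iv_\delta\|_{L^1(\Omega_2)}\le C\delta^{1-i}.$$
By the chain rule, the same bounds hold for $\Phi\circ v_\delta$; for the second, estimate one factor of each product in $L^1$. Multiply by a fixed smooth cutoff that equals $1$ on $\Omega$ and is supported in $\Omega_2$. The result has $H^i$-norm at most $C\delta^{1/2-i}$. Interpolation bounds its $H^{(d+3)/2}$-norm by $C\delta^{-(d+2)/2}$, and (A2) applies.

(ii) Let $M=\|\nu_f\|_\star|Df|$ and $\eta>0$. By duality, there is a $z\in C_c^\infty(\Omega_2;\mathbb R^d)$ with $\|z\|\le1$ such that the nonnegative measure $e=M-z\cdot Df$ satisfies $e(\Omega_2)\le\eta$.

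Fix $x\in\Omega$ and a vector $h$ with $\|h\|\le1$. Let $V_x$ be the Euclidean ball of radius $C\delta$ about $x$, with $C$ large enough that it contains the $\delta$-neighborhood of $\overline{B_\varepsilon(x)}$. As measures on $V_x$,
$$(h-z(x))\cdot Df\le e+C_z\delta\,|Df| .$$
Integrating $\nabla v_\delta=Df*\varphi_\delta$ along a segment gives
$$v_\delta(x+\varepsilon h)-v_\delta(x+\varepsilon z(x))\le C\varepsilon\delta^{-d}\,(e+C_z\delta|Df|)(V_x).$$
The right side does not depend on $h$. Its integral over $\Omega$ is at most $\varepsilon(C\eta+C_z\delta)$, with $C$ independent of $z$.

Next,
$$v_\delta(x+\varepsilon z(x))-v_\delta(x)\le\varepsilon\int_0^1(M*\varphi_\delta)(x+t\varepsilon z(x))\,dt .$$
The maps $x\mapsto x+t\varepsilon z(x)$ are diffeomorphisms with Jacobian $1+O(\varepsilon)$. By Fubini's theorem, continuity of $\mu_0$ and $M(\partial\Omega)=0$, the integral of the right side against $\mu_0$ is at most $\varepsilon\big(\int_\Omega\mu_0\,dM+o(1)\big)$.

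Adding the two estimates yields
$$\limsup\frac1\varepsilon\int_\Omega\mu_0\,\Delta_0^\varepsilon v_\delta\,dx\le\int_\Omega\mu_0\,dM+C\eta .$$
Apply the same argument to $-f$ and $\mu_1$, and let $\eta\to0$. ∎

## D Proofs of Propositions 5.2 and 5.3

**Proof of Proposition 5.2.** By Lemma C.1, Poincaré's inequality and compactness in $BV$, there are constants $t_n$ such that $(u_n-t_n)$ is relatively compact in $L^1$, with limit points in $BV(\Omega)$. We also have $\mathcal R(u_n)\to\mathcal R^\star$.

If $t_n\to\pm\infty$ along a subsequence, then $u_n\to\pm\infty$ in measure. This would give $\mathcal R(u_n)\to\mathcal R(\pm T)>\mathcal R^\star$, which is impossible. Hence $(u_n)$ is relatively compact. The remaining claims follow from the $L^1$-continuity of $\mathcal R$ and Lemma C.2. ∎

**Proof of Proposition 5.3.** Truncating $f$ at $\pm T$ preserves its risk and does not increase its total variation, so assume that $f$ is bounded. Take $u_n=v_{c\varepsilon_n}$. By Lemma C.3, $\limsup E_n(u_n)\le Cc+\operatorname{TV}(f)$ and $[u_n]_{\mathcal B}=O(\varepsilon_n^{-(d+2)/2})$. A small fixed $c$ proves the first claim.

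Now let $\ell$ be the clipped $\ell_1$-loss and $\mu\in\mathcal P_k$. Since a Lipschitz Bayes classifier exists, the sets $\{g>0\}$ and $\{g<0\}$ have positive distance. Fix $0<t<1/4$. Choose a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,t]$, equals $1$ on $[1-t,\infty)$, and has $\Phi'\le1/(1-3t)$. We claim that
$$\mathcal R(\Phi\circ v_\delta)-\mathcal R^\star=o(\delta^{k+1}).\tag{10}$$

Let $x\in\Omega$ satisfy $g(x)>0$ and $\Phi(v_\delta(x))<1$. Then $((1-f)*\varphi_\delta)(x)>t$. Since $0\le f\le1$, the set
$$Z=\{\tilde x\in\Omega:|\tilde x-x|<\delta,\ f(\tilde x)<1\}$$
has measure at least $ct\delta^d$. We have $g\le0$ a.e. on $Z$ because $f$ is a Bayes classifier. For small $\delta$, the positive distance then forces $g=0$ a.e. on $Z$.

Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $k$. Since $g\in C^k(\overline\Omega)$, it follows that $|P|=o(\delta^k)$ a.e. on $Z$, uniformly in $x$. We now use the Remez inequality (Brudnyi and Ganzburg, 1973). It bounds the supremum of a polynomial on a ball by $C$ times its supremum on any subset of a given relative measure, where $C$ depends only on that measure, the degree and $d$. Thus $g(x)=P(x)=o(\delta^k)$, uniformly in $x$.

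Since $\Phi(f)=1$ a.e. on $\{g>0\}$, we obtain
$$\int g_+\big(1-\Phi(v_\delta)\big)\le o(\delta^k)\,\|\Phi(f)-\Phi(v_\delta)\|_{L^1}=o(\delta^{k+1}).$$
The term with $g_-$ is symmetric, and (10) follows from (1).

Put $\delta_n=s_n\varepsilon_n^{1/(k+1)}$ and $u_n=\Phi\circ v_{\delta_n}$. By (10), we can let $s_n\to\infty$ so slowly that $\delta_n\to0$ and $\mathcal R(u_n)-\mathcal R^\star=o(\varepsilon_n)$. Monotonicity of $\Phi$ gives $\operatorname{TV}_{\varepsilon_n}(u_n)\le\operatorname{TV}_{\varepsilon_n}(v_{\delta_n})/(1-3t)$. Since $\varepsilon_n/\delta_n\to0$, Lemma C.3 yields
$$\limsup E_n(u_n)\le\frac{\operatorname{TV}(f)}{1-3t},\qquad[u_n]_{\mathcal B}\le Cs_n^{-(d+2)/2}\varepsilon_n^{1-\gamma}.$$
Choose $t$ small. ∎

## E Proof of Proposition 5.4

Write $x=(x',x_d)$ and put $\kappa=j^{-3}$, so that $Q=c_0\kappa^{10}r^{-(d+2)/2}$. The constants in Steps 1 and 2 do not depend on $\mu$ or $c_0$.

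**Step 1: Construction.** Fix a nonnegative $\beta\in C_c^\infty((0,1))$ with integral $1$, and set
$$\Lambda(s)=\frac1{jr}\sum_{i\in\mathbb Z}\beta\Big(\frac{s-i/j}{r}\Big).$$
This function has period $1/j$ and mean $1$. Hence $\Lambda-1$ has a primitive bounded by $1/j$, and $\int_{-1}^1\Lambda=2$.

Fix a nonnegative $\zeta\in C_c^\infty(\Omega')$ whose integer translates sum to $1$. Let $I=\{l\in\mathbb Z^{d-1}:\|l\|_\infty\le1/r\}$, and let $(\xi_l)_{l\in I}$ be independent Bernoulli variables of mean $\kappa$. Define
$$G(x')=\frac1\kappa\sum_{l\in I}\xi_l\,\zeta(x'/r-l),\qquad\psi(x)=q(x)\,G(x')\,\Lambda(x_d).$$
Then $0\le G\le1/\kappa$, and $\mathbb EG=1$ on $(-\frac12,\frac12)^{d-1}$. The product rule gives
$$\|\psi\|_{C^k}\le C\kappa^{-1}(jr)^{-1}r^{-k}=Cj^2r^{-k-1}.$$

Let $A$ be the union of those boxes $r(l+\Omega')\times(i/j,\,i/j+r)$ that meet $U$ and have $\xi_l=1$. It contains $\{\psi>0\}$, and it lies in $(-\frac34,\frac34)^d$ because $r\le1/8$. By Markov's inequality, $\sum_l\xi_l\le2\kappa|I|$ with probability at least $1/2$. On this event there are at most $Cj\kappa r^{1-d}$ boxes, each of perimeter at most $Cr^{d-1}$. So $\operatorname{Per}(A)\le Cj\kappa=Cj^{-2}$.

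**Step 2: Averaging within a layer.** Let $\mathcal H$ consist of the functions
$$x'\mapsto\big(1-\bar f(x',s)\big)\,q(x',s),$$
where $s\in(-1,1)$ and $f$ is as in the proposition. They take values in $[0,1]$ and vanish outside $(-\frac12,\frac12)^{d-1}$. Put $W=(Q/\kappa^2)^p\ge1$. We claim that $\mathcal H$ contains a $\kappa^2$-net in $L^1(\Omega')$ with at most $e^{CW}$ elements. It suffices to cover each factor at radius $c\kappa^2$.

- If $[f]_{\mathcal B}\le Q$, then the slice $f(\cdot,s)$ has Barron semi-norm at most $Q$ on $\Omega'$, since restriction does not lengthen any weight vector. If $|f(0,s)|>(1+\sqrt d)Q$, the clipped slice is identically $0$ or $1$. Otherwise, (A3) at radius $c\kappa^2/Q$ gives entropy at most $CW$.
- If $f$ has width $m$ with $m\log(2m)\le Q^p$, then its slices also have width $m$. By (A4), the entropy is at most $CQ^p\log(2/\kappa^2)\le CW$.
- The functions $q(\cdot,s)$ are covered uniformly by $C/\kappa^2$ balls.

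This proves the claim. For fixed $h\in\mathcal H$,
$$\int h\,(G-1)\,dx'=\frac1\kappa\sum_{l\in I}(\xi_l-\kappa)\int h(x')\,\zeta(x'/r-l)\,dx' .$$
This is a sum of at most $Cr^{1-d}$ independent centered variables, each bounded by $r^{d-1}/\kappa$. By Hoeffding's inequality, its absolute value exceeds $\kappa$ with probability at most $2\exp(-c\kappa^4r^{1-d})$. Since $p\ge1/2$,
$$W=c_0^p\,\kappa^{8p}\,r^{1-d}\le c_0^p\,\kappa^4r^{1-d}.$$
The union bound over the net is therefore at most $2\exp\big((C-c\,c_0^{-p})W\big)$. This is less than $1/2$ if $c_0$ is small enough.

Fix an outcome for which all these bounds and the perimeter bound hold. Since $|G-1|\le1/\kappa$, we get $|\int h(G-1)|\le2\kappa$ for every $h\in\mathcal H$. Integrating against $\Lambda$ gives
$$\Big|\int(1-\bar f)(\psi-q\Lambda)\,dx\Big|\le4\kappa .\tag{11}$$

**Step 3: Averaging across layers.** Let $v=\bar f*\varphi_{c\varepsilon}$, so that $0\le v\le1$. By Lemma C.1 and $|\Lambda-1|\le C/r$,
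$$\Big|\int(\bar f-v)\,q\,(\Lambda-1)\,dx\Big|\le C_\mu\frac\varepsilon r\operatorname{TV}_\varepsilon(\bar f).$$
Integration by parts in $x_d$ and Lemma C.1 give
$$\Big|\int(1-v)\,q\,(\Lambda-1)\,dx\Big|\le\frac1j\big\|\partial_d\big((1-v)q\big)\big\|_{L^1}\le\frac{C_\mu}j\big(1+\operatorname{TV}_\varepsilon(\bar f)\big).$$
Adding these two estimates to (11) proves (5). ∎
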